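\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Ranking with Features from Worst-Case Comparisons:\\ The $d^2\log(n)$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much item features help in ranking when the learner has no control over which pairs are compared. There are $n$ items with known features in $\R^d$, ordered by an unknown linear score. The learner proposes a ranking, is shown a pair that it has misordered, and tries again. Only $n^{O(d)}$ rankings are possible, and Alon, Moran and Moran (2026) asked whether their bound of $O(d^2\log n)$ corrections can be reduced to $O(d\log n)$. We show that it cannot. For every fixed $\epsilon>0$, all $d\ge2$ and all $n\ge d^{2+\epsilon}$, the optimal number of corrections is $\Theta(d^2\log n)$. The lower bound holds for randomized learners that may propose arbitrary rankings. With $O(\sqrt n\log n)$ features, $\Omega(n)$ corrections can already be forced. We also show that learning halfspaces over $n\ge d^3$ points from proper equivalence queries takes $\Theta(d^2\log n)$ queries in the worst case, and that fitting the Feature Low Rank model of Niranjan and Rajkumar, with unrestricted rank, takes $\Theta(d^4\log n)$ corrections when $n\ge d^5$.
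\end{abstract}

\section{Introduction}
A system that ranks items often cannot decide which comparisons it will see. It publishes a list, and its users point out pairs that are in the wrong order. Without further information about the items, $\Theta(n\log n)$ such corrections are necessary and sufficient to learn a ranking of $n$ items~\cite{amm}.

Niranjan and Rajkumar~\cite{nr} asked how far below $n\log n$ one can go with non-actively chosen pairs when each item carries $d$ features. Their guarantee concerns uniformly random pairs and approximate recovery, and it depends on a preference gap and on the conditioning of the features. Alon, Moran and Moran~\cite{amm} studied exact recovery with no assumption on the pairs, the gap or the conditioning. They proved an upper bound of $O(d^2\log n)$ and a lower bound of $\Omega(d\log n)$, and asked whether the upper bound can be improved to match. The two bounds lead to different conclusions. Under the first, the benefit of features runs out near $d=\sqrt n$. Under the second, it lasts until $d$ is comparable to $n$.

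\paragraph{Our Contributions: }We close this gap.
\begin{enumerate}
\item \textit{Guarantee: }The optimal number of corrections is $\Theta(d^2\log n)$ whenever $n\ge d^{2+\epsilon}$. It is $\Omega(n)$ once $d\ge\sqrt n\log n$ (Theorem~\ref{thm:main}). The hard instances have integer features of absolute value at most $2n$.
\item \textit{Construction: }We give an adversary that reuses the same $d$ coordinates about $d$ times. It is built from a composition rule for cyclic adversaries (Lemma~\ref{lem:compose}).
\item \textit{Parameter learning: }For learners that must output model parameters, we obtain tight bounds for halfspaces over finite point sets and for the model of~\cite{nr} (Theorem~\ref{thm:param}).
\end{enumerate}
These results concern exact recovery from adversarially chosen pairs. They do not give lower bounds for the uniform sampling setting of~\cite{nr}, although the expression $d^2\log n$ appears there too.

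\subsection{Related Work and Background}
\paragraph{Ranking with Features: }The known results differ in who selects the pairs.
\begin{enumerate}
\item \textit{Random pairs: }Niranjan and Rajkumar~\cite{nr} introduced the Feature Low Rank (FLR) model and analyzed it through inductive matrix completion. Saha and Rajkumar~\cite{sr} studied a Bradley--Terry--Luce model with features.
\item \textit{Pairs chosen by the learner: }Jamieson and Nowak~\cite{jn} showed that $O(d\log n)$ comparisons suffice on average, while $\Omega(n)$ may be needed in the worst case. If arbitrary linear queries are allowed, $O(d\log^2d\log n)$ suffice with bounded error~\cite{hklm}.
\item \textit{Pairs chosen by an adversary: }This is the setting of~\cite{amm}, the work closest to ours. With up to $k$ false corrections, they prove the bounds $O(d^2\log n+dk)$ and $\Omega(d\log n+dk)$.
\end{enumerate}

\paragraph{Learning from Counterexamples: }The correction model is an instance of learning with equivalence queries~\cite{angluin}.
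\begin{enumerate}
\item \textit{Unrestricted hypotheses: }The halving algorithm~\cite{littlestone} learns a finite class $\mathcal C$ from $\log_2|\mathcal C|$ counterexamples. Here that is $O(d\log n)$, but its predictions need not be transitive.
\item \textit{Restricted hypotheses: }The general upper bounds multiply the halving bound, or the Littlestone dimension, by a Helly-type parameter~\cite{bcgs,hlm}. Our results show that this product is needed for rankings and for halfspaces. The extra factor disappears if the counterexample is random~\cite{ad} or is an adjacent pair of the proposed ranking~\cite{ek}.
\item \textit{Halfspaces: }Maass and Tur\'an~\cite{mt} learned halfspaces over a grid $X$ of side $B$ by cutting planes, and proved a lower bound of $\Omega(d^2\log B)$. In terms of the number of points this is $\Omega(d\log|X|)$, the halving bound. Our lower bound is $\Omega(d^2\log|X|)$.
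\end{enumerate}
We borrow two devices. The use of a Condorcet cycle, one edge of which every ranking must reverse, comes from the $\Omega(dk)$ bound of~\cite{amm}. The dyadic representation of prefix sums is the one used in Fenwick trees~\cite{fenwick}.

\section{Feature-aware Ranking}
\subsection{Notation and Preliminaries}
\textit{General notation: }We write $[n]=\{1,\dots,n\}$. Logarithms are to base $2$. Vectors and matrices are in bold face.

\noindent\textit{Items and features: }The items have known, distinct feature vectors $\vv f_1,\dots,\vv f_n\in\R^d$.

\noindent\textit{Preferences: }In the FLR model, after renaming parameters, item $i$ beats item $j$ with probability above $1/2$ exactly when
\begin{equation}\label{eq:flr}
\ip{\vv w}{\vv f_i-\vv f_j}+\vv f_i^\top\vv L\vv f_j>0 .
\end{equation}
Here $\vv w\in\R^d$ and the skew-symmetric matrix $\vv L$ are unknown. We then say that $i$ is preferred to $j$. The case $\vv L=\vv 0$ is the \textit{Item Feature} (IF) model, in which items are ranked by the score $\ip{\vv w}{\vv f_i}$. It includes the Bradley--Terry--Luce and Thurstone models with features. The true preferences are assumed to have no ties.

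\subsection{Correction Model}
The true parameters are fixed in advance. In each round the learner proposes a ranking. If it is wrong, an adversary returns a \textit{correction}, which is a pair that the proposal misorders. The learner may be randomized, has unlimited computation, and may propose any permutation of the items.

For given features, the cost of a learner is its largest expected number of corrections over all true parameters and adversaries. Let $M(n,d)$ be the optimal cost in the IF model, maximized over all sets of $n$ feature vectors in $\R^d$.

We also consider \textit{parameter learners}, which propose model parameters. A correction is then a pair on which the proposal is wrong or tied.

Three simple facts place the problem. The first is the centerpoint argument noted in~\cite{amm}, and the second is a standard majority argument.

\begin{proposition}\label{prop:upper}
Suppose that the preferences are the signs of at most $n^2$ known linear forms of a parameter in $\R^D$. Then a deterministic parameter learner needs $O(D^2\log n)$ corrections. In particular, $M(n,d)=O(d^2\log n)$.
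\end{proposition}

\begin{proposition}\label{prop:active}
In the IF model, a learner that may also request comparisons of its choice needs $O(d\log n)$ corrections and requests in total.
\end{proposition}

\begin{proposition}\label{prop:flr}
In the FLR model with $d=2$ and $n\ge3$, a learner that proposes rankings can be forced to take $(n-1)/2$ corrections in expectation, even if the true preferences are known to be transitive.
\end{proposition}

By Proposition~\ref{prop:flr}, no bound sublinear in $n$ is possible for ranking learners in the full FLR model. This is why $M(n,d)$ is defined for the IF model. The propositions are proved in the appendix, and Table~\ref{tab:summary} summarizes the new bounds.

\begin{table}[t]
\centering
\caption{Worst-case number of corrections. The first three upper bounds follow from Proposition~\ref{prop:upper} and the last is from~\cite{amm}.}
\label{tab:summary}
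\smallskip
\begin{tabular}{lllll}
\hline
\textbf{Target} & \textbf{Proposals} & \textbf{Range} & \textbf{Upper bound} & \textbf{This work}\\
\hline
IF & rankings & $n\ge d^{2+\epsilon}$ & $O(d^2\log n)$ & $\Omega(d^2\log n)$\\
Halfspace & halfspaces & $n\ge d^{3}$ & $O(d^2\log n)$ & $\Omega(d^2\log n)$\\
FLR & parameters & $n\ge d^{5}$ & $O(d^4\log n)$ & $\Omega(d^4\log n)$\\
IF & rankings & $d\ge\sqrt n\log n$ & $O(n\log n)$ & $\Omega(n)$\\
\hline
\end{tabular}
\end{table}

\section{Problem Setup and Solution Approach}
The true ranking carries $O(d\log n)$ bits, so the adversary must make each bit cost about $d$ corrections. A cycle of $d$ comparisons, of which one is false, is a natural tool. Every proposal reverses an edge of the cycle, and it takes about $d$ corrections to find the false one. However, such a cycle occupies about $d$ coordinates, and we need about $d$ cycles in succession.

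We arrange that locating the false edge uses up few coordinates. The others are then available for a new cycle at a smaller scale. The main difficulty is that the items are fixed in advance. There must be few of them, and they must supply the new cycle whichever coordinates have been used up.

We describe adversaries by the following object. A \textit{$(d,n,V,p)$-trap} has \textit{nodes} $1,\dots,n$ carrying vectors $\vv g_1,\dots,\vv g_n\in\Z^d$, with $\vv g_1=\vv g_n=\vv 0$. A \textit{loop} is an increasing sequence of nodes from $1$ to $n$, and its \textit{edges} are the consecutive pairs. The trap has a random \textit{secret} $\omega$ with finite support, and a weight vector $\vv w(\omega)\in\R^d$. An edge $(a,a')$ is \textit{true} if $\ip{\vv w(\omega)}{\vv g_a}>\ip{\vv w(\omega)}{\vv g_{a'}}$.

The trap plays against an opponent who does not see $\omega$. In each step, the trap displays a loop whose edges are marked \textit{open} or \textit{settled}. The opponent picks an open edge, and the trap either \textit{confirms} it or does not. The moves of the trap are functions of $\omega$ and the past play. It halts after a finite, positive number of steps. We require two properties.
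\begin{itemize}
\item \textit{Soundness: }Every settled edge and every confirmed edge is true.
\item \textit{Strength: }Against every opponent, the number of confirmations is at most $V$ and has expectation at least $pV$.
\end{itemize}
A loop cannot consist of true edges only, so there is always an open edge. We may increase $d$ and $n$ by inserting unused coordinates and nodes.

\subsection{Algorithm}
Our adversary is assembled from one subroutine and one composition rule.

\paragraph{Subroutine 1 (Binary search). }Let $m=2^b$ with $b\ge1$. Between the first and last nodes, place a node with vector $(2,-2\mu)$ for each $\mu\in\{\frac32,\frac52,\dots,m-\frac12\}$. The secret $v$ is uniform in $[m]$, and $\vv w=(v,1)$.

The trap keeps an interval of integers containing $v$, initially $[m]$. It displays the two-edge loop through the midpoint $\mu$ of this interval, with both edges open. The first edge is true iff $v<\mu$, and the second iff $v>\mu$. The trap confirms the chosen edge iff it is true, and keeps the half of the interval that contains $v$. It halts after $b$ steps. Each step gives a confirmation with probability $1/2$, so this is a $(2,m+1,b,1/2)$-trap.

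\paragraph{Algorithm 2 (Composition). }The input is a $(d_0,n_0,V,p)$-trap with vectors $\vv g_a$ and weight map $\vv w_0$. The parameters are integers $N=2^\ell\ge4$, $T\ge1$, $P$ and $J\ge0$ with
\begin{equation}\label{eq:cond}
T\le N/4,\qquad P\ge2N,\qquad P(J+1)\ge16\,T\ell^2 .
\end{equation}

\noindent\textit{Coordinates. }There are $N$ blocks of $d_0$ coordinates. For $\vv g\in\R^{d_0}$, let $\vv g^{(i)}$ be its copy in block $i$. There are $P+T$ further coordinates, with unit vectors $\vv x_k$ for $k\in\Z_P$ and $\vv z_t$ for $t\in[T]$.

Identify the $2N-1$ dyadic subintervals of $[N]$ with distinct elements of $\Z_P$. For $i\in[N]$, let $U(i)$ be the set of $\ell+1$ dyadic intervals containing $i$. For $0\le j\le N$, let $D(j)$ be a partition of $[j]$ into at most $\ell$ dyadic intervals, with $D(0)=\emptyset$. Then
\begin{equation}\label{eq:dyadic}
|D(j)\cap U(i)|=\mathbf 1[i\le j].
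\end{equation}
Fix shifts $c_1,\dots,c_T\in\Z_P$, to be chosen in the analysis.

\smallskip\noindent\textit{Nodes. }There is a node $(t,j,a,\kappa)$ for every $t\in[T]$, $0\le j\le N$, $1\le a<n_0$ and $\kappa\in\Z_{\ge0}^{t-1}$ with $\sum_s\kappa_s\le J$. Its vector is
\begin{equation}\label{eq:node}
2Nn_0\Big(\sum_{k\in D(j)+c_t}\vv x_k-\sum_{s<t}\kappa_s\vv z_s\Big)-(jn_0+a-1)\,\vv z_t+\vv g_a^{(j+1)},
\end{equation}
where the last term is omitted if $j=N$. Order these nodes lexicographically, and add a first and a last node with vector $\vv 0$.

\smallskip\noindent\textit{Secret. }Draw $i_1,\dots,i_T$ uniformly from $[N]$, and draw a secret $\omega_{t,i}$ of the input trap for each $t\in[T]$ and $i\in[N]$, all independently. Put
\begin{equation}\label{eq:weight}
\vv y_t=\vv w_0(\omega_{t,i_t})^{(i_t)},\qquad
\vv u_t=\vv z_t+\sum_{k\in U(i_t)+c_t}\vv x_k,\qquad
\vv w=\sum_{t=1}^T\big(\delta^{2t-1}\vv y_t+\delta^{2t}\vv u_t\big).
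\end{equation}
Choose $\delta>0$ so small that $\vv w$ compares any two nodes in the same way as the first of $\vv y_1,\vv u_1,\vv y_2,\vv u_2,\dots$ that distinguishes them, if there is one. This is possible because there are finitely many secrets and nodes.

\smallskip\noindent\textit{Play. }There are stages $t=1,\dots,T$. In stage $t$, define the collision counts
\[
\kappa_s(t,j)=\big|(D(j)+c_t)\cap(U(i_s)+c_s)\big|\qquad(s<t).
\]
Call $j\in\{0,\dots,N\}$ \textit{good} if $\sum_{s<t}\kappa_s(t,j)\le J$. For good $j$, write $[j,a]$ for the node $(t,j,a,\kappa(t,j))$. The index $0$ is good and $[0,1]$ has vector $\vv0$; we use the first node in its place. Let
\[
G_t=\big\{i\in[N]\setminus\{i_1,\dots,i_{t-1}\}:\ i-1\text{ and }i\text{ are good}\big\}.
\]
\begin{enumerate}
\item If $i_t\notin G_t$, skip the stage. Otherwise start, for each $i\in G_t$, a copy of the input trap with secret $\omega_{t,i}$.
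\item Form the loop that visits $[j,1]$ for all good $j$ in increasing order and then goes to the last node. Mark its edges settled.
\item For each copy $i$ that has not halted, replace the edge from $[i-1,1]$ to $[i,1]$ by the loop that this copy displays, keeping its marks. Here node $a<n_0$ of the copy becomes $[i-1,a]$, and node $n_0$ becomes $[i,1]$. Display the result.
\item Pass the opponent's choice to the copy that owns the edge, and confirm iff that copy confirms.
\item If copy $i_t$ has halted, end the stage. Otherwise return to step 2.
\end{enumerate}
The trap halts after stage $T$. Since $G_1=[N]$, it makes at least one step.

\section{Analysis}
We now state and prove the main result.

\begin{theorem}[\textbf{Optimal number of corrections for ranking with features}]\label{thm:main}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is $c_\epsilon>0$ such that $M(n,d)\ge c_\epsilon d^2\log n$ whenever $n\ge d^{2+\epsilon}$. Hence $M(n,d)=\Theta(d^2\log n)$ in this range.
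\item[(b)] There is an absolute constant $c>0$ such that $M(n,d)\ge c\min\{n,\,d^2/\log^2d\}$ for all $n\ge3$.
\end{enumerate}
\end{theorem}

\begin{remark}
Combined with the bounds $O(d^2\log n+dk)$ and $\Omega(dk)$ of~\cite{amm}, part (a) shows that the complexity with up to $k$ false corrections is $\Theta(d^2\log n+dk)$ for $n\ge d^{2+\epsilon}$.
\end{remark}

\begin{remark}
The factor $d$ above the counting bound arises only when two restrictions are combined: the proposals must be transitive, and the learner cannot choose pairs. Dropping either one gives $O(d\log n)$, by halving or by Proposition~\ref{prop:active}.
\end{remark}

\begin{remark}
The hard instances have small integer features, but their weights span many scales. This is unavoidable. If $|\ip{\vv w}{\vv f_i-\vv f_j}|\ge\gamma\|\vv w\|\|\vv f_i-\vv f_j\|$ for all pairs, the center-of-gravity method needs only $O(d\log(2/\gamma))$ corrections.
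\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Lemmas~\ref{lem:trap} and~\ref{lem:compose} below. The upper bound in (a) is Proposition~\ref{prop:upper}. Subroutine 1 and Lemma~\ref{lem:trap} give
\[
M(n,d)\ge\tfrac12\lfloor\log(n-1)\rfloor\qquad(n\ge3,\ d\ge2).
\]
This proves (a) when $d$ is bounded in terms of $\epsilon$, and (b) when $\min\{n,d\}$ is bounded. We may therefore assume that these quantities are large.

(a) Let $\theta=\epsilon/(4+2\epsilon)$, so that $d^{2+\epsilon/2}\le n^{1-\theta}$. Put $b=\lfloor\theta\log n\rfloor$ and $m=2^b$. Let $N_1=2^{\ell_1}$ be the power of two in $[\log^2d,\,2\log^2d)$. Let $N_2=2^{\ell_2}$ be the largest power of two with $10N_1N_2\le d$. Then $N_1N_2>d/20$ and $\ell_2^2\le N_1$.

First apply Algorithm 2 to Subroutine 1, with
\[
N=N_1,\qquad T=N_1/4,\qquad P=2N_1,\qquad J=2\ell_1^2 .
\]
Condition~\eqref{eq:cond} holds. By Lemma~\ref{lem:compose}, we obtain a trap with parameters
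\[
\big(5N_1,\ \ N_1^2\,m\,2^{2\ell_1^3},\ \ N_1^2b/4,\ \ 2^{-5}\big).
\]
Next apply Algorithm 2 to this trap, with
\[
N=N_2,\qquad T=N_2/4,\qquad P=4N_2\ell_2^2,\qquad J=0 .
\]
Again~\eqref{eq:cond} holds. The dimension is $5N_1N_2+4N_2\ell_2^2+N_2/4\le10N_1N_2\le d$. Since $\ell_1=O(\log\log d)$, the number of nodes is at most
\[
(N_1N_2)^2\,m\,2^{2\ell_1^3}\le d^{2+\epsilon/2}\,m\le n .
\]
We thus have a $(d,\,n,\,(N_1N_2)^2b/16,\,2^{-13})$-trap. Lemma~\ref{lem:trap} gives
\[
M(n,d)\ge2^{-17}(d/20)^2\lfloor\theta\log n\rfloor .
\]

(b) Let $N=2^\ell$ be the largest power of two with $5N\le d$ and $N^2/\ell^2\le n$. By maximality, $N^2/\ell^2=\Omega(\min\{n,d^2/\log^2d\})$. Apply Algorithm 2 to Subroutine 1 with $m=2$, taking $T=\lfloor N/(8\ell^2)\rfloor$, $P=2N$ and $J=0$. The resulting trap has dimension at most $5N\le d$ and at most $6TN\le n$ nodes. Hence $M(n,d)\ge TN/32=\Omega(N^2/\ell^2)$.
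\end{proof}

\begin{lemma}[\textbf{Traps force corrections}]\label{lem:trap}
If a $(d,n,V,p)$-trap exists, then $M(n,d)\ge pV$.
\end{lemma}

\begin{lemma}[\textbf{Composition}]\label{lem:compose}
Under~\eqref{eq:cond}, there are shifts for which Algorithm 2 turns a $(d_0,n_0,V,p)$-trap into a trap with parameters
\[
\big(Nd_0+P+T,\ \ 2TN^{J+1}n_0,\ \ TNV,\ \ p^2/8\big).
\]
\end{lemma}

Both lemmas are proved in the appendix. The entries that~\eqref{eq:node} adds to those of the input trap are at most $2Nn_0\max\{1,J\}$ in absolute value, which is at most the node bound in Lemma~\ref{lem:compose}. So all features in Theorem~\ref{thm:main} can be taken to be integers of absolute value at most $2n$.

For parameter learners, a cycle can be replaced by any infeasible system of linear inequalities. This gives a simpler construction, which also fits inside the bilinear term of~\eqref{eq:flr}.

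\begin{theorem}[\textbf{Optimal number of corrections for parameter learners}]\label{thm:param}
Let $d\ge8$. The following bounds hold for randomized learners.
\begin{enumerate}
\item[(a)] For $n\ge d^3$, there is a set of $n$ points in $\R^d$ over which learning a halfspace takes $\Omega(d^2\log n)$ equivalence queries, if every query is a halfspace.
\item[(b)] For $n\ge d^5$ and $2\le r\le d$, there are $n$ items on which every FLR parameter learner needs $\Omega(d^2r^2\log n)$ corrections, even if the true $\vv L$ has rank at most $r$ and the proposals have any rank.
\end{enumerate}
Part (a), and part (b) with $r=d$, are tight up to constant factors.
\end{theorem}

The proof is in the appendix.

\section{Discussion and Future Directions}
We have determined the number of adversarially chosen comparisons needed to rank $n\ge d^{2+\epsilon}$ items with $d$ features. In the worst case, features save a polynomial factor over $n\log n$ only when $d$ is polynomially smaller than $\sqrt n$.

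Three questions remain. For $n\le d^{2+o(1)}$ our bounds leave polylogarithmic factors open; for example, $M(n,n^{2/3})$ lies between $\Omega(n)$ and $O(n\log n)$. We do not know whether Theorem~\ref{thm:param}(b) is tight for $r\ll d$. Finally, the learner of Proposition~\ref{prop:upper} is inefficient, and we do not know whether its bound can be attained in polynomial time for features of unrestricted precision.

\appendix

\section{Proof of Proposition~\ref{prop:upper}}
\begin{proof}
The forms cut $\R^D$ into at most $(n^2+1)^D$ open cells. Keep one point from each cell that is consistent with the corrections so far. By the centerpoint theorem~\cite{matousek}, there is a point $\hat{\vv w}$ such that every closed halfspace containing it contains at least a $1/(D+1)$ fraction of the kept points. Propose $\hat{\vv w}$.

A correction gives a linear form that is nonpositive at $\hat{\vv w}$ and positive at the true parameter. It therefore removes at least a $1/(D+1)$ fraction of the points. The point of the true cell is never removed, so there are $O(D^2\log n)$ corrections. In the IF model, the same argument applies if we propose the ranking given by $\hat{\vv w}$, with ties broken arbitrarily.
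\end{proof}

\section{Proof of Proposition~\ref{prop:active}}
\begin{proof}
There are $n^{O(d)}$ candidate rankings. If some pair is ordered each way by at least a third of the surviving candidates, request it. Otherwise, every pair has an orientation supported by more than two thirds of them. Any three of these orientations hold in a common candidate, so they contain no directed triangle and form a ranking. Propose it. Each request or correction removes at least a third of the candidates.
\end{proof}

\section{Proof of Proposition~\ref{prop:flr}}
\begin{proof}
Let $\vv f_1,\dots,\vv f_n$ be the vertices of a regular polygon in counterclockwise order, with indices modulo $n$. For $\vv o\in\R^2$, the expression
\[
\det(\vv f_i-\vv o,\vv f_j-\vv o)=\det(\vv o,\vv f_i-\vv f_j)+\det(\vv f_i,\vv f_j)
\]
has the form~\eqref{eq:flr}. Choose $k$ uniformly from $[n]$. Take $\vv o$ just outside the midpoint of side $(k,k+1)$, on no line through two vertices. The vectors $\vv f_i-\vv o$ lie in an open half-plane, so the preferences are transitive. Moreover, $i$ is preferred to $i+1$ for every $i\ne k$.

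Every ranking puts some $i+1$ above $i$. The adversary takes the least such $i$ and returns this pair, as long as $i\ne k$. Until the first time that $i=k$, the sequence of indices does not depend on $k$. In expectation, at least $(n-1)/2$ indices come before $k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:trap}}
\begin{proof}
Take the distinct node vectors as items, and pad with other vectors to reach $n$ items. Draw $\omega$, and let the true weight vector be a perturbation of $\vv w(\omega)$ that breaks all ties and preserves all strict comparisons.

Let $\sigma$ be the pending proposal. The displayed loop starts and ends at the item $\vv 0$. It therefore has an edge $(a,a')$ such that $\sigma$ does not put $\vv g_a$ strictly above $\vv g_{a'}$. Take the first such edge.
\begin{itemize}
\item If it is settled, return it as a correction.
\item If it is open, submit it to the trap. If it is confirmed, return it as a correction. Otherwise leave $\sigma$ pending.
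\end{itemize}
Repeat until the trap halts, and afterwards answer in any valid way. By soundness, every returned pair is a valid correction.

Fix the learner's random choices. If for some secret it receives settled edges forever, the expected number of corrections is infinite. Otherwise the procedure defines an opponent of the trap, and there are at least $pV$ confirmations in expectation. Each is a correction. Averaging over the learner's choices, some fixed secret gives expected cost at least $pV$.
\end{proof}

\section{Proof of Lemma~\ref{lem:compose}}
\begin{proof}
\textit{Size. }The dimension is $Nd_0+P+T$. For each $t$ there are at most $t^J\le N^J$ choices of $\kappa$. The number of nodes is therefore at most
\[
T(N+1)(n_0-1)N^J+2\le2TN^{J+1}n_0 .
\]
Every displayed sequence is increasing, so it is a loop.

\smallskip\noindent\textit{Soundness. }Consider a stage $t$ that is played, and a displayed node $[j,a]$. Let $s<t$. By~\eqref{eq:node} and~\eqref{eq:weight}, the inner product of this node with $\vv u_s$ is
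\[
2Nn_0\big(|(D(j)+c_t)\cap(U(i_s)+c_s)|-\kappa_s(t,j)\big)=0 .
\]
Its block component is zero or lies in a block of $G_t$. Since $i_s\notin G_t$, the node is also orthogonal to $\vv y_s$. So displayed nodes are compared first by $\vv y_t$ and then by $\vv u_t$.

Suppose that an edge belongs to copy $i_t$ and is settled or confirmed. In block $i_t$, its endpoints carry the vectors of the corresponding nodes of the input trap. This includes $[i_t-1,1]$ and $[i_t,1]$, because $\vv g_1=\vv g_{n_0}=\vv0$. By soundness of the input trap, $\vv y_t$ orders the endpoints strictly in the required direction. The edge is true.

We claim that every displayed edge outside copy $i_t$ is true. Both of its endpoints vanish in block $i_t$, so $\vv y_t$ does not distinguish them. By~\eqref{eq:dyadic}, the inner product of $[j,a]$ with $\vv u_t$ is
\begin{equation}\label{eq:value}
2Nn_0\,\mathbf 1[i_t\le j]-(jn_0+a-1).
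\end{equation}
Since $i_t\in G_t$, the loop visits both $[i_t-1,1]$ and $[i_t,1]$, and the indicator changes only on an edge of copy $i_t$. The quantity $jn_0+a-1$ increases strictly along the loop. So~\eqref{eq:value} decreases strictly on every edge outside that copy, except possibly the final one. The final edge leaves $[j,1]$ for some $j\ge i_t$. There~\eqref{eq:value} equals $2Nn_0-jn_0>0$, while the last node has value $0$. This proves the claim.

\smallskip\noindent\textit{Choice of shifts. }Draw the shifts independently and uniformly. For $s<t$, the difference $c_t-c_s$ is uniform in $\Z_P$, so
\[
\E\,\kappa_s(t,j)\le\ell(\ell+1)/P\le2\ell^2/P .
\]
By Markov's inequality and~\eqref{eq:cond}, a given $j$ fails to be good in stage $t$ with probability at most $2T\ell^2/(P(J+1))\le1/8$. Hence
\[
\E|G_t|\ge N-T-2\cdot N/8\ge N/2,
\]
and $\E|G_t|^2\ge N^2/4$. The sets $G_t$ do not depend on the opponent. We may thus fix shifts such that
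\begin{equation}\label{eq:shifts}
\sum_{t=1}^T\E|G_t|^2\ge TN^2/4,
\end{equation}
where the expectation is now over the secret alone.

\smallskip\noindent\textit{Strength. }At most $TN$ copies are run, so there are at most $TNV$ confirmations.

For the lower bound, fix a deterministic opponent and a stage $t$. Condition on $i_s$ and $\omega_{s,i}$ for all $s<t$ and all $i$. This fixes the earlier play and the set $G=G_t$. The variables $i_t$ and $\omega_{t,i}$ remain independent with their original laws.

For fixed $(\omega_{t,i})_i$, the plays of stage $t$ for two values of $i_t$ in $G$ coincide until one of them ends. They are therefore all prefixes of one \textit{full play}, which does not depend on $i_t$ and in which every copy runs until it halts. Let $X_i$ be the number of confirmations by copy $i$ in the full play. Write $i'\preceq i$ if copy $i'$ halts no later than copy $i$.

Once the secrets of the other copies are fixed, those copies and the opponent together form an opponent for copy $i$. Hence $0\le X_i\le V$ and $\E X_i\ge pV$. If $i_t=i\in G$, the stage contains at least $\sum_{i'\preceq i}X_{i'}$ confirmations. Averaged over $i_t$, the number of confirmations is at least
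\[
\frac1N\sum_{i\in G}\sum_{i'\preceq i}X_{i'}
\ \ge\ \frac1{NV}\sum_{i\in G}\sum_{i'\preceq i}X_iX_{i'}
\ \ge\ \frac1{2NV}\Big(\sum_{i\in G}X_i\Big)^2 .
\]
By Jensen's inequality, the expectation of the right side is at least $p^2V|G|^2/(2N)$. Summing over the stages and using~\eqref{eq:shifts}, the expected number of confirmations is at least $(p^2/8)\,TNV$.
\end{proof}

\section{Proof of Theorem~\ref{thm:param}}
\begin{proof}
Tightness follows from Proposition~\ref{prop:upper} with $D=d+1$ and $D=d+\binom d2$, respectively. Both lower bounds come from one game.

\smallskip\noindent\textit{A matrix game. }Let $R,C$ be positive integers with $N=RC\ge2$, and let $m=2^b\ge2$. The unknown is a matrix $\vv X\in\R^{R\times(2C+1)}$. A \textit{claim} is an inequality $\vv x^\top\vv X\vv y>0$. The learner proposes matrices. A correction is a claim from a fixed list that holds for the true matrix and fails for the proposal. We construct a list of at most $3N^2m$ claims that forces $N^2b/8$ corrections in expectation.

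Index the cells $i$ by $[R]\times[C]$. Let $\alpha_i$ and $\beta_i$ be the entries of the first and second groups of $C$ columns of $\vv X$. Let $h_1,\dots,h_R$ be the last column and $\bar h$ its mean. Write $h(i)$ for the entry of this column in the row of cell $i$.

Draw a uniformly random ordering $i_1,\dots,i_N$ of the cells, and independent uniform values $v_{t,i}\in[m]$. Put $\delta=1/(8Nm)$, $\eta=\delta^{N+1}$ and $s_t=\sum_{k=1}^{t-1}\delta^k$. The true matrix has
\[
\alpha_{i_t}=\delta^t,\qquad\beta_{i_t}=v_{t,i_t}\delta^t,\qquad h_1=\dots=h_R=1 .
\]
In stage $t\in[N]$, let $G_t=\{i_t,\dots,i_N\}$, a set determined by $i_1,\dots,i_{t-1}$. The \textit{basic claims} are
\begin{gather*}
0<h_\rho,\qquad h_\rho<(1+\eta)\bar h\qquad(\rho\in[R]),\\
\alpha_{i_k}<(\delta^k+\eta)\,h(i_k)\quad(k<t),\qquad
\sum_i\alpha_i>\big(s_t+\tfrac34\delta^t\big)\bar h .
\end{gather*}
They all hold for the true matrix. For $i\in G_t$ and $\mu\in\{\frac32,\dots,m-\frac12\}$, we also use
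\[
Z_i:\ \ \frac{\delta^t}{2N}h(i)-\alpha_i>0,\qquad\qquad
Z^\pm_{i,\mu}:\ \ \frac{\delta^t}{2N}h(i)-\alpha_i\pm2(\beta_i-\mu\alpha_i)>0 .
\]
Each claim involves a single row, a single column, or the sum of the rows, so it has the required form. Over all stages and orderings, there are at most $2N^2m+2R+N\le3N^2m$ claims.

If $i\in G_t\setminus\{i_t\}$, then
\[
\alpha_i+2|\beta_i-\mu\alpha_i|\le(1+2m)\delta^{t+1}<\delta^t/(2N),
\]
so $Z_i$ and both claims $Z^\pm_{i,\mu}$ are true. If $i=i_t$, the left side of $Z^\pm_{i,\mu}$ equals $\delta^t\big(\frac1{2N}-1\pm2(v_{t,i}-\mu)\big)$. Thus for every $i\in G_t$, the claim $Z^\pm_{i,\mu}$ whose sign is that of $v_{t,i}-\mu$ is true.

No matrix satisfies the basic claims together with $Z_i$ for all $i\in G_t$. Indeed, these claims give $\bar h>0$, and since $\eta\le\delta^t/(2N)$ they also give
\[
\sum_i\alpha_i<\big(s_t+\tfrac12\delta^t\big)(1+\eta)\bar h\le\big(s_t+\tfrac34\delta^t\big)\bar h .
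\]
Here we used $s_t+\frac12\delta^t\le1$ and $\eta\le\delta^t/4$. This contradicts the last basic claim. The system stays infeasible if any $Z_i$ is replaced by a pair $Z^+_{i,\mu},Z^-_{i,\mu}$, because the pair implies $Z_i$.

\smallskip\noindent\textit{The adversary. }In stage $t$, it keeps for each $i\in G_t$ an interval containing $v_{t,i}$, initially $[m]$. Its current system consists of the basic claims, the claim $Z_i$ for each singleton interval, and the pair $Z^\pm_{i,\mu}$ at the midpoint $\mu$ of every other interval. It takes the first claim of this system that the pending proposal violates.
\begin{itemize}
\item A basic claim or a claim $Z_i$ is returned as a correction.
\item For a claim $Z^\pm_{i,\mu}$, the interval of $i$ is halved. The claim is returned if its sign is that of $v_{t,i}-\mu$. Otherwise the proposal stays pending.
\end{itemize}
The stage ends as soon as the interval of $i_t$ is a singleton. Hence $Z_{i_t}$ is never returned, and all corrections are valid.

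As in Lemma~\ref{lem:trap}, we may assume that the learner is deterministic and that all stages end. Given the earlier stages, $i_t$ is uniform in $G_t$. As in Lemma~\ref{lem:compose}, the plays for different values of $i_t$ are prefixes of one full play. The expected number of intervals reduced to singletons is therefore $(|G_t|+1)/2$. Each of them takes $b$ halvings, and every halving gives a correction with conditional probability $1/2$. The expected total is at least
\[
\sum_{t=1}^N b|G_t|/4\ge N^2b/8 .
\]

\smallskip\noindent\textit{Part (a). }Take $R=1$, $C=\lfloor(d-1)/2\rfloor$, and $m$ the largest power of two with $m\le n^{1/3}/2$. Each claim reads $\ip{\vv w}{\vv y}>0$, where $\vv w$ is the single row of $\vv X$. Put both $\vv y$ and $-\vv y$ in the point set. This takes at most $6N^2m\le n$ points, and we pad the coordinates and the set as needed.

An affine halfspace with inner normal $\hat{\vv w}$ that contains $\vv y$ but not $-\vv y$ has $\ip{\hat{\vv w}}{\vv y}>0$. So each correction in the matrix game supplies a counterexample, and the bound is $N^2b/8=\Omega(d^2\log n)$.

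\smallskip\noindent\textit{Part (b). }Take $R=\lfloor r/2\rfloor$, $C=\lfloor(d-R-1)/2\rfloor$, and $m$ the largest power of two with $m\le n^{1/5}$. Then $N=\Omega(dr)$ and $N\le d^2/8$. For each claim $\vv x^\top\vv X\vv y>0$, create the items $\pm(\vv x,\vv0)$ and $\pm(\vv0,\vv y)$. This takes at most $12N^2m\le n$ items, and we pad as before. The true parameters are
\[
\vv L=\begin{pmatrix}\vv0&\vv X\\-\vv X^\top&\vv0\end{pmatrix},
\]
which has rank at most $r$, and a small generic $\vv w$ that only breaks ties. If the claim is true, then $(\vv x,\vv0)$ is preferred to $(\vv0,\vv y)$, and $-(\vv x,\vv0)$ is preferred to $-(\vv0,\vv y)$.

Let a proposal $(\hat{\vv w},\hat{\vv L})$ have $\hat{\vv X}$ as the corresponding block of $\hat{\vv L}$. Its values of~\eqref{eq:flr} on these two pairs sum to $2\vv x^\top\hat{\vv X}\vv y$. So if $\hat{\vv X}$ violates a true claim, one of the two pairs is a valid correction. The bound is $N^2b/8=\Omega(d^2r^2\log n)$.
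\end{proof}

\end{document}
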